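\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\TV}[2]{D_{TV}(#1\,\|\,#2)}
\newcommand{\eps}{\epsilon}
\newcommand{\Rmax}{r_{\mathrm{max}}}
\newcommand{\etabranch}{\eta^{\mathrm{branch}}}

\title{One Trajectory Is Enough:\\ A Short Proof of the Branched Rollout Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model rollout branched from real data is biased in two ways: it starts from states visited by an old policy, and it continues under imperfect dynamics.
Janner, Fu, Zhang and Levine bounded the resulting error in returns by propagating errors through state marginals and comparing a chain of intermediate rollouts.
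We replace that analysis with one union bound.
We sample a single real trajectory and randomly reject some of its actions and transitions, so that the runs with no rejection are common to the true and the branched process.
This proves all three of their theorems at once, with no induction and no intermediate rollouts.
It also reduces their term $\eps_m+2\eps_\pi$ to $\eps_m+\eps_\pi$, and the resulting coefficients are the best possible.
\end{abstract}

\section{Introduction}

Model-based reinforcement learning improves a policy using simulated experience, so its guarantees depend on how far simulated returns can be from real ones.
In model-based policy optimization (MBPO), \citet{janner2019} generate this experience with $k$-step model rollouts that start from real states.
Their main result bounds the error of such branched rollouts in terms of policy shift and model error.
It has two forms, according to whether model error is measured under the data-collecting policy (their Theorem~4.2) or the current policy (their Theorem~4.3).

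The first form is the harder one because it involves three processes.
We wish to compare the true process with the branched one, but the model is known to be accurate only along a third, the process that generated the data.
The original proof uses a lemma on joint distributions, a recursion for state marginals, and a bound for branched returns with four error parameters.
That bound is then applied three times, through two intermediate rollouts.

Our contribution is a proof that handles the three processes together.
We sample only the process along which model error is measured, and thin it until it lies below both processes being compared.
Each rejection probability is then bounded directly by a hypothesis, and it remains to add them up.
The complete argument consists of Lemma~\ref{lem:reject} and the geometric sum at the start of Appendix~\ref{app:proofs}.
It gives two-sided bounds that imply both forms of the theorem, as well as the bound for full model rollouts (their Theorem~4.1).

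\section{Related work}

Bounds on returns under an approximate model go back to the simulation lemma of \citet{kearns2002}, and rollouts from stored states to Dyna \citep{sutton1990}.
\citet{luo2019} analyze model bias through a telescoping identity for value functions.
Our proof works with trajectory distributions and needs no value functions.

Several papers revisit the analysis of MBPO.
\citet{lai2020} obtain a bidirectional version of the current-policy bound from one application of a generalized branched-return lemma.
\citet{hiraoka2021} adapt the original lemmas to a modified return that accounts for overlapping branches.
\citet{fan2021} use a contraction argument and a four-term triangle inequality for branches of geometric length, with a bound that does not vanish when the errors do.
We prove the original inequalities, and do so without splitting the difference of returns.

The closest arguments to ours use couplings.
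\citet{schulman2015} couple two policies, and \citet{kidambi2020} couple two transition models.
\citet[Appendix~D.3]{zhu2026} couple real and model trajectories through the common part of their kernels and sum the probabilities of first disagreement.
\citet{lobel2024} prove a tight simulation lemma by recursively tracking the pointwise minimum of two state distributions.
Rejection sampling of logged actions is also established in off-policy evaluation \citep{dudik2012,mandel2016}.
We claim none of these ideas.
In particular, the current-policy case of our lemma is the usual coupling bound in another form.
The step we have not seen elsewhere is to take a common part of all three processes at once.
Applying a two-process bound twice, through the data process, would charge for policy shift twice along the branch.

\section{Background}
\label{sec:background}

Fix a Markov decision process with dynamics $p(s'|s,a)$, initial distribution $\rho_0$, discount $\gamma\in(0,1)$ and reward $|r(s,a)|\le\Rmax$.
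Let $\hat p$ be a model of $p$, let $\pi_D$ be the data-collecting policy, and let $\pi$ be the current policy.
We write $E_\mu$ for expectation when the policy $\mu$ is run under $p$.
The true return is $\eta[\pi]=\sum_{t\ge0}\gamma^tE_\pi[r(s_t,a_t)]$, and $\hat\eta[\pi]$ is the same quantity under $\hat p$.

We write distributions as densities.\footnote{This loses no generality on standard Borel spaces. Take jointly measurable densities with respect to the kernels $\pi+\pi_D$ for actions and $p+\hat p$ for transitions, and with respect to $\rho_0$ for the initial state. Trajectory densities refer to the product of these kernels.}
The only property of total variation that the main proof uses is
\begin{equation}
\label{eq:tv}
\TV{u}{v}=\tfrac12\int|u-v|=1-\int\min(u,v).
\end{equation}

\paragraph{Errors.}
Put $\delta(s,a)=\TV{p(\cdot|s,a)}{\hat p(\cdot|s,a)}$, and let the three error parameters satisfy
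\[
\sup_s\TV{\pi(\cdot|s)}{\pi_D(\cdot|s)}\le\eps_\pi,\qquad
\sup_tE_{\pi_D}[\delta(s_t,a_t)]\le\eps_m,\qquad
\sup_tE_{\pi}[\delta(s_t,a_t)]\le\eps_{m'}.
\]
These are the hypotheses of Theorems~A.1--A.3 of \citet{janner2019}.
Their main text prints $\pi_D$ in the formula for $\eps_{m'}$, although the surrounding words and their appendix use $\pi$.
Appendix~\ref{app:examples} shows that $\pi$ is necessary.

\paragraph{Branched returns.}
Step $i$ of a rollout draws $a_i$ and then $s_{i+1}$.
For $k\in\{0,1,\dots,\infty\}$, set
\[
b_t=(t-k)_+=\max(t-k,0),\qquad h_t=\min(t,k),\qquad\text{so that } b_t+h_t=t.
\]
Let $Q_t$ be the law of a rollout from $\rho_0$ that takes $b_t$ steps under $(\pi_D,p)$ and then $h_t$ steps under $(\pi,\hat p)$.
The $k$-branched return is
\begin{equation}
\label{eq:def}
\etabranch[\pi]=\sum_{t\ge0}\gamma^tE_{Q_t}[r^\pi(s_t)],\qquad r^\pi(s)=E_{a\sim\pi(\cdot|s)}[r(s,a)].
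\end{equation}
For $k=\infty$ it equals $\hat\eta[\pi]$.
Janner et al.\ describe this return in words.
Formula~\eqref{eq:def} has their geometric weighting of branch points and the step counts used in the proof of their Lemma~B.4; \citet{hiraoka2021} likewise read their branch as starting at time $t-k$.
Section~\ref{sec:scope} covers other conventions and learned rewards.

\section{Return bounds from one real trajectory}

Our bounds involve the discounted numbers of steps taken before and after the branch:
\begin{equation}
\label{eq:sums}
B_k=\sum_{t\ge0}\gamma^tb_t=\frac{\gamma^{k+1}}{(1-\gamma)^2},\qquad
H_k=\sum_{t\ge0}\gamma^th_t=\frac{\gamma(1-\gamma^k)}{(1-\gamma)^2}\le\frac{k}{1-\gamma}.
\end{equation}
The equalities follow from $\sum_t t\gamma^t=\gamma/(1-\gamma)^2$, with $\gamma^\infty=0$.
The inequality holds because $h_t\le k$.

\subsection{Model error under the data-collecting policy}

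Theorems~4.1 and~4.2 of \citet{janner2019} assert that
\begin{align}
\eta[\pi]&\ge\hat\eta[\pi]-2\Rmax\left[\frac{\gamma(\eps_m+2\eps_\pi)}{(1-\gamma)^2}+\frac{2\eps_\pi}{1-\gamma}\right],\tag{J1}\label{J1}\\
\eta[\pi]&\ge\etabranch[\pi]-2\Rmax\left[\frac{\gamma^{k+1}\eps_\pi}{(1-\gamma)^2}+\frac{\gamma^k+2}{1-\gamma}\eps_\pi+\frac{k}{1-\gamma}(\eps_m+2\eps_\pi)\right].\tag{J2}\label{J2}
\end{align}
To see why, run $\pi_D$ in the real environment.
Each action also serves as a sample from $\pi$, except with probability at most $\eps_\pi$.
Each transition also serves as a sample from $\hat p$, except with probability at most $\eps_m$.
If all $t$ actions and the last $h_t$ transitions serve twice in this way, the trajectory is both a true rollout of $\pi$ and a branched rollout.
Making this precise gives the following bound.

\begin{theorem}
\label{thm:data}
For every $k\in\{0,1,\dots,\infty\}$,
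\[
\bigl|\eta[\pi]-\etabranch[\pi]\bigr|\le2\Rmax\bigl[B_k\,\eps_\pi+H_k\,(\eps_m+\eps_\pi)\bigr].
\]
In particular, \eqref{J1} and \eqref{J2} hold.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:proofs}.
\end{proof}

\subsection{Model error under the current policy}

Theorem~4.3 of \citet{janner2019} asserts that
\begin{equation}
\eta[\pi]\ge\etabranch[\pi]-2\Rmax\left[\frac{\gamma^{k+1}\eps_\pi}{(1-\gamma)^2}+\frac{\gamma^k\eps_\pi}{1-\gamma}+\frac{k}{1-\gamma}\eps_{m'}\right].\tag{J3}\label{J3}
\end{equation}
Here we run $\pi$ in place of $\pi_D$.
Only the $b_t$ actions before the branch and the $h_t$ transitions after it now have to serve twice.

\begin{theorem}
\label{thm:current}
For every $k\in\{0,1,\dots,\infty\}$,
\[
\bigl|\eta[\pi]-\etabranch[\pi]\bigr|\le2\Rmax\bigl[B_k\,\eps_\pi+H_k\,\eps_{m'}\bigr].
\]
In particular, \eqref{J3} holds.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:proofs}, together with Theorem~\ref{thm:data}.
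\end{proof}

\section{Scope and tightness of the bounds}
\label{sec:scope}

We now ask (1) whether the result depends on the convention in \eqref{eq:def}, and (2) whether the short proof loses anything in the constants.
Neither answer is needed for the theorems above.

\paragraph{Other conventions.}
One could count the rewarded step among the $k$ model steps, branch from a stored state--action pair, or let the model predict rewards.
To cover these cases, call a choice of $(\pi_i,p_i)\in\{\pi,\pi_D\}\times\{p,\hat p\}$ for each step $i$ a \emph{schedule}.

\begin{proposition}
\label{prop:variants}
Let $k$ be finite.
Define $\etabranch[\pi]$ instead as $\sum_t\gamma^tE[r_t]$, where the reward $r_t$ of step $t$ is generated under a schedule for steps $0,\dots,t$.
The schedule may depend on $t$ and may be drawn at random before the rollout.
If it always has at most $k$ model steps, then \eqref{J2} holds.
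If in addition it always has at most $(t+1-k)_+$ steps under $\pi_D$, then \eqref{J3} holds.
Both claims remain true when $p$ and $\hat p$ generate pairs $(s',r)$ with $|r|\le\Rmax$, and $\delta$ compares these joint laws.
\end{proposition}
\begin{proof}
Given in Appendix~\ref{app:proofs}.
\end{proof}

\paragraph{Tightness.}
Two states and two actions suffice to attain our bounds to first order in the errors.

\begin{proposition}
\label{prop:tight}
For each $\gamma$ and $k$, neither the coefficient of $\eps_\pi$ nor that of the model error can be decreased in Theorem~\ref{thm:data} or Theorem~\ref{thm:current}.
\end{proposition}
\begin{proof}
Given in Appendix~\ref{app:examples}.
\end{proof}

\section{Discussion}

We have derived the return bounds of MBPO by counting rejections along one real trajectory.
That trajectory never leaves the distribution on which model error is measured, so no error has to be transferred from one distribution to another.
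The sharp coefficients also clarify the role of the rollout length.
The bound of Theorem~\ref{thm:current} is proportional to $\gamma^k\eps_\pi+(1-\gamma^k)\eps_{m'}$, so it favors using the model exactly when $\eps_{m'}<\eps_\pi$.
It is monotone in $k$, and the interior minimum that \eqref{J3} can have comes from replacing $H_k$ by $k/(1-\gamma)$.
These first-order bounds therefore do not by themselves explain the practical success of short, nonzero rollouts.

\appendix
\part*{Appendices}

\section{Proofs of the Return Bounds}
\label{app:proofs}

Each bound is a discounted sum of instances of Lemma~\ref{lem:reject}, which is proved in Appendix~\ref{app:lemma}.

\begin{proof}[Proof of Theorems~\ref{thm:data} and~\ref{thm:current}]
Lemma~\ref{lem:reject}, with $n=t=b_t+h_t$, $Q=Q_t$ and $f=r^\pi(s_t)$, gives
\[
\bigl|E_\pi[r^\pi(s_t)]-E_{Q_t}[r^\pi(s_t)]\bigr|\le2\Rmax\bigl[b_t\,\eps_\pi+h_t\min(\eps_m+\eps_\pi,\ \eps_{m'})\bigr].
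\]
Multiplying by $\gamma^t$ and summing over $t$ proves both bounds.
By \eqref{eq:sums}, they imply \eqref{J2} and \eqref{J3} term by term, and the case $k=\infty$ implies \eqref{J1}.
\end{proof}

The other conventions need one more step in the trajectory.

\begin{proof}[Proof of Proposition~\ref{prop:variants}]
If the kernels generate rewards, regard $r_i$ as part of the state $s_{i+1}$.
In either case, $r_t$ is a function of the first $t+1$ steps.
Condition on the schedule and apply Lemma~\ref{lem:reject} with $f=r_t$ and $n=t+1\le(t+1-k)_++k$.
The error in the $t$-th expected reward is at most
\[
2\Rmax\bigl[(t+1-k)_+\,\eps_\pi+k\eps\bigr],
\]
where $\eps=\eps_m+\eps_\pi$ for the first claim and $\eps=\eps_{m'}$ for the second.
Average over the schedule and sum with weights $\gamma^t$, using
\[
\sum_{t\ge0}\gamma^t(t+1-k)_+=\frac{\gamma^{k+1}}{(1-\gamma)^2}+\frac{\gamma^k}{1-\gamma}.\qedhere
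\]
\end{proof}

\section{The Rejection Lemma}
\label{app:lemma}

\begin{lemma}[Rejection bound]
\label{lem:reject}
Let $P$ be the law of $\tau=(s_0,a_0,\dots,a_{n-1},s_n)$ under $(\pi,p)$.
Let $Q$ be its law when step $i$ uses $\pi_i\in\{\pi,\pi_D\}$ and $p_i\in\{p,\hat p\}$, where $b$ of the steps use $\pi_D$ and $h$ use $\hat p$.
Both start from $\rho_0$.
If $|f(\tau)|\le\Rmax$, then
\[
|E_Pf-E_Qf|\le2\Rmax\min\bigl(n\eps_\pi+h\eps_m,\ \ b\eps_\pi+h\eps_{m'}\bigr).
\]
\end{lemma}

\begin{proof}
Choose $\mu\in\{\pi_D,\pi\}$ and sample $\tau$ by running $\mu$ under $p$.
Given the whole of $\tau$, independently accept action $i$ and transition $i$, for each $i<n$, with respective probabilities
\[
\frac{\min(\mu,\pi,\pi_i)(a_i|s_i)}{\mu(a_i|s_i)}
\qquad\text{and}\qquad
\frac{\min(p,p_i)(s_{i+1}|s_i,a_i)}{p(s_{i+1}|s_i,a_i)}.
\]
The denominators are almost surely positive.
Let $q$ be the probability that something is rejected.
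The density of drawing $\tau$ and rejecting nothing is
\[
W(\tau)=\rho_0(s_0)\prod_{i<n}\min(\mu,\pi,\pi_i)(a_i|s_i)\,\min(p,p_i)(s_{i+1}|s_i,a_i).
\]
Comparing factors gives $W\le P$ and $W\le Q$.
Thus $P-W$ and $Q-W$ are nonnegative and each has mass $q$, so
\[
|E_Pf-E_Qf|=\left|\int f\,(P-W)-\int f\,(Q-W)\right|\le2\Rmax\,q.
\]

We bound $q$ using \eqref{eq:tv}.
Given $s_i$, action $i$ is rejected with probability $1-\int\min(\mu,\pi,\pi_i)$.
This is $0$ if $\mu=\pi_i=\pi$, and otherwise it is $1-\int\min(\pi,\pi_D)\le\eps_\pi$.
Given $(s_i,a_i)$, transition $i$ is rejected with probability $1-\int\min(p,p_i)$.
This is $\delta(s_i,a_i)$ on the $h$ model steps and $0$ on the others.
Since $\tau$ is a real trajectory of $\mu$, the union bound gives $q\le n\eps_\pi+h\eps_m$ for $\mu=\pi_D$, and $q\le b\eps_\pi+h\eps_{m'}$ for $\mu=\pi$.
\end{proof}

\section{Examples}
\label{app:examples}

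\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Take an initial state $g$ with reward $\Rmax$ and an absorbing state $x$ with reward $-\Rmax$.
There are two actions.
At $g$, action $1$ leads to $x$, while action $0$ leads to $x$ with probability $\beta$ and otherwise stays at $g$.
The policy $\pi_D$ always plays $0$, and $\pi$ plays $1$ with probability $\alpha$, so we may take $\eps_\pi=\alpha$.
The true process is at $g$ at time $t$ with probability $(1-\alpha)^t(1-\beta)^t$.

For Theorem~\ref{thm:data}, let the model predict that the state never changes.
Then $\eps_m=\beta$ is admissible, and
\begin{equation}
\label{eq:example}
\etabranch[\pi]-\eta[\pi]=2\Rmax\sum_{t\ge0}\gamma^t\left[(1-\beta)^{b_t}-(1-\alpha)^t(1-\beta)^t\right].
\end{equation}
The bracket equals $t\alpha+h_t\beta+O(t^2(\alpha+\beta)^2)$, with an absolute implied constant.

For Theorem~\ref{thm:current}, correct this model so that action $1$ leads to $x$.
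Then $\eps_{m'}=\beta$ is admissible.
The first term in the bracket becomes $(1-\beta)^{b_t}(1-\alpha)^{h_t}$, and the bracket equals $b_t\alpha+h_t\beta+O(t^2(\alpha+\beta)^2)$.

Since $\sum_tt^2\gamma^t<\infty$, each gap equals the corresponding bound up to $O((\alpha+\beta)^2)$.
Set one of $\alpha,\beta$ to zero and let the other tend to zero.
\end{proof}

\paragraph{The distribution in $\eps_{m'}$.}
Take the first model with $\beta=0$ and $\alpha>0$.
Its error under $\pi_D$ is zero, while the gap \eqref{eq:example} is positive and independent of $k$.
If $\eps_{m'}$ were measured under $\pi_D$, then \eqref{J3} would fail for large $k$.

\paragraph{Learned rewards in full rollouts.}
Unlike \eqref{J2} and \eqref{J3}, the bound \eqref{J1} needs the shared reward function that its original proof also uses.
Take one state and one action with reward $-\Rmax$, and a model that predicts $+\Rmax$ with probability $\eps_m>0$ and is otherwise correct.
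The gap is $2\Rmax\eps_m/(1-\gamma)$, which violates \eqref{J1} for $\gamma<1/2$.
With learned rewards, Lemma~\ref{lem:reject} with $n=h=t+1$ gives the valid replacement $|\eta[\pi]-\hat\eta[\pi]|\le2\Rmax(\eps_m+\eps_\pi)/(1-\gamma)^2$.

\end{document}
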